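# Sliding-Window Gradient Aggregation for Over-the-Air Federated Edge Learning: Strict Gains and the Time-Uniform Bayes Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online recovery of a stationary series of aggregated gradients from compressed, noisy measurements. Fan, Yuan and Zhang proved that the state evolution (SE) of their temporal-structure-assisted gradient aggregation (TSA-GA) algorithm does not deteriorate from round to round. We show that their theorem is the first level of a hierarchy. A receiver that reopens the last $W$ rounds has an error that is nonincreasing in both the round index and $W$, and TSA-GA is the case $W=1$. Under their Markov model both monotonicities are strict. Under that model there is also always an interval of compression ratios on which TSA-GA has an error floor, while the steady state of $W=2$ is asymptotically Bayes optimal as the noise vanishes. For other priors, passing from $W=1$ to $W=2$ can lower the required compression ratio from nearly one to nearly zero. For Haar compression matrices we prove the SE and determine the Bayes-optimal online error uniformly in time, for every stationary prior of finite variance and all but countably many noise levels. The hierarchy converges to this error whenever the SE fixed point is unique.

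**Index Terms.** Federated edge learning, over-the-air aggregation, turbo message passing, state evolution, dynamic compressed sensing.

## I. Introduction

In federated edge learning (FEEL), devices send model updates to a parameter server (PS) over a wireless uplink. Over-the-air computation lets the channel add these updates, and compressed sensing lets the PS recover the sum from few channel uses [2]. Since successive updates are correlated, past rounds carry information about the present one.

Fan, Yuan and Zhang [1] exploited this with TSA-GA, an online version of turbo compressed sensing [3]. Their main theorem [1, Theorem 2] states that the SE variables are nonincreasing in the round index when the prior is stationary. It does not say whether the improvement is strict, or how its limit compares with the best possible online error.

TSA-GA freezes the messages of a round when that round ends. Approximate message passing (AMP) with side information [4] and mini-batch AMP [5] do the same. For a static signal, [5] quantifies the loss relative to offline processing and characterizes optimality among procedures that retain only marginals. Reprocessing earlier frames is an established idea: it appears in the smoother of Ziniel and Schniter [6] and the sliding-window detector of Zhu et al. [7], where the gains are shown numerically. Joint AMP recovery of two correlated sources is analyzed in [8]. To our knowledge, these works do not prove that reprocessing lowers the compression threshold for estimating the *current* signal.

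In this paper we analyze a turbo receiver that reopens the last $W$ rounds and still outputs the current estimate without waiting for later rounds. Its SE is monotone in the iteration, the round and $W$, which contains the theorem of [1]. For the Markov model of [1], every additional round and every additional reopened round strictly reduces the error (Theorem 2). Already for $W=2$, the gain in error is unbounded under that model, and the gain in bandwidth is unbounded over stationary priors (Theorem 3).

Furthermore, we prove that the SE describes the receiver for Haar matrices (Theorem 1), and we identify the optimal online error uniformly in time (Theorem 4). Uniformity needs an argument, because filters can lose stability in infinite dimension [9]. We obtain it from a dimension-free inequality that requires no mixing assumption.

As a tool, we need the mutual information of a fixed number of rounds. For one round this is the replica prediction of [10], proved in [11] for certain product matrices and in [12] at high temperature. Neither result covers our setting, so we include a proof by adaptive interpolation [13]. The contribution of Theorem 4 is the passage to an unbounded horizon.

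Sections II and III set up the problem, and Section IV gives the receiver. Section V states the results, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

The devices train a model of dimension $N$. In round $t$, each device sparsifies its update, compresses it with a common matrix $\mathbf A^{(t)}\in\mathbb R^{s\times N}$, and sends it over a Gaussian multiple access channel. After scaling, the PS holds
$$\mathbf y^{(t)}=\mathbf A^{(t)}\mathbf x^{(t)}+\mathbf n^{(t)},\qquad \mathbf n^{(t)}\sim\mathcal N(0,\sigma^2\mathbf I),\tag{1}$$
where $\mathbf x^{(t)}$ is the aggregated update. We write $\kappa=1/\sigma^2$ and let $N\to\infty$ with $s/N\to\delta\in(0,1)$.

We take $\mathbf A^{(t)}$ to be the first $s$ rows of a Haar orthogonal matrix. Matrices and noises are independent across rounds, of each other, and of the signal. In [1] the matrices are partial discrete cosine transforms (DCTs), and the SE is adopted as a model. Like the main theorem of [1], our Theorems 2 and 3 concern the SE recursion itself. The Haar assumption connects that recursion to (1).

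## III. Probability Model of Gradient Aggregation

### A. Temporal Structure

The $N$ coordinate series are independent copies of a strictly stationary process $(x^{(t)})_{t\in\mathbb Z}$ of known law and variance $V\in(0,\infty)$. We take its mean to be zero without loss of generality.

The *Markov model* of [1], [6] is the special case
$$x^{(t)}=S^{(t)}r^{(t)},\qquad r^{(t)}=(1-\beta)r^{(t-1)}+\omega^{(t)}.$$
The $\omega^{(t)}$ are independent $\mathcal N(0,\nu)$ variables. The support $S^{(t)}$ is an independent Markov chain on $\{0,1\}$, which leaves state 1 with probability $p_{01}$ and state 0 with probability $p_{10}$. Both chains are stationary. We assume $\nu>0$ and $\beta,p_{01},p_{10}\in(0,1)$, and put $\lambda=\mathbb P(S^{(t)}=1)$.

### B. Problem Formulation

The PS must estimate $\mathbf x^{(t)}$ from rounds $1,\dots,t$. The smallest possible error is
$$m_N^{(t)}=\frac1N\,\mathbb E\Big\|\mathbf x^{(t)}-\mathbb E\big[\mathbf x^{(t)}\mid(\mathbf A^{(j)},\mathbf y^{(j)})_{j=1}^t\big]\Big\|^2 .$$
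By stationarity it is nonincreasing in $t$. For any error sequence, the superscript $(\infty)$ denotes the infimum over $t$.

## IV. Gradient Aggregation Recovery Algorithm

### A. Algorithm Design

A *profile* is a sequence $q=(q_0,q_1,\dots)$ of nonnegative precisions, indexed by lag and ordered coordinatewise. It defines the scalar observations
$$z_\ell=x^{(-\ell)}+q_\ell^{-1/2}w_\ell\qquad(q_\ell>0),$$
where the $w_\ell$ are independent standard Gaussians. Put
$$\eta_\ell(z;q)=\mathbb E[x^{(-\ell)}\mid z],\qquad \phi_\ell(q)=\mathbb E\big(x^{(-\ell)}-\eta_\ell\big)^2 .$$
The transfer functions of the denoiser and the linear estimator, and their composition, are
$$g_\ell(q)=\frac{\phi_\ell(q)}{1-q_\ell\phi_\ell(q)},\qquad f(v)=\Big(\frac1\delta-1\Big)v+\frac{\sigma^2}{\delta},\qquad T_\ell(q)=\frac1{f(g_\ell(q))}.$$
In [1] the last term of $f$ is written $\sigma^2$, which only relabels the noise level. Let $q_-=1/f(V)$.

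Fix a window $W\in\{1,2,\dots,\infty\}$ and a number $I$ of iterations per round. Starting from $q_I^{(0)}=0$, define
$$q_1^{(t)}=\big(q_-,\,q_I^{(t-1)}\big),\qquad
\big(q_{i+1}^{(t)}\big)_\ell=\begin{cases}T_\ell\big(q_i^{(t)}\big),&\ell<\min(W,t),\\ \big(q_i^{(t)}\big)_\ell,&\text{otherwise.}\end{cases}\tag{2}$$
The choice $I=\infty$ means that each round is iterated to its limit.

### B. Overall Algorithm

**Algorithm 1.** The PS stores one vector $\mathbf z^{(j)}$ for each round $j$. In round $t$ it proceeds as follows.

1. Set $\mathbf z^{(t)}=\frac Ns\mathbf A^{(t)\top}\mathbf y^{(t)}$.
2. For $i=1,\dots,I-1$, put $q=q_i^{(t)}$. Simultaneously for all $j=t-\ell$ with $\ell<\min(W,t)$, compute
$$\boldsymbol\mu^{(j)}=\frac{\eta_\ell(\mathbf z;q)-q_\ell\phi_\ell(q)\,\mathbf z^{(j)}}{1-q_\ell\phi_\ell(q)},\qquad
\mathbf z^{(j)}\leftarrow\boldsymbol\mu^{(j)}+\frac Ns\mathbf A^{(j)\top}\big(\mathbf y^{(j)}-\mathbf A^{(j)}\boldsymbol\mu^{(j)}\big).$$
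3. Output $\hat{\mathbf x}^{(t)}=\eta_0(\mathbf z;q_I^{(t)})$.

The denoisers act coordinatewise on $\mathbf z=(\mathbf z^{(t)},\dots,\mathbf z^{(1)})$. They are exact posterior means, as in the SE analysis of [1]. An iteration uses at most $2W$ matrix–vector products, and the transmitters are unchanged.

## V. Convergence Analysis

### A. State Evolution

The first result gives (2) its operational meaning.

**Theorem 1.** For every $W$ and all finite $t$ and $I$,
$$\tfrac1N\|\hat{\mathbf x}^{(t)}-\mathbf x^{(t)}\|^2\to\phi_0\big(q_I^{(t)}\big)\quad\text{in }L^1 .$$

The proof is in Appendix B.

Let $\tau_{W,i}^{(t)}=1/(q_i^{(t)})_0$ and $v_{W,i}^{(t)}=f^{-1}(\tau_{W,i}^{(t)})$. For $W=1$ and $I=\infty$ these are the state variables of [1]. Write $e_W^{(t)}=\phi_0(q_\infty^{(t)})$ for the error when $I=\infty$.

For $q_\ell\in(0,\kappa)$, rearranging shows that $T_\ell(q)=q_\ell$ is equivalent to
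$$\phi_\ell(q)=\psi(q_\ell),\qquad \psi(p)=\frac{\delta-\sigma^2p}{p(1-\sigma^2p)}=\frac\delta p-\frac{1-\delta}{\kappa-p}.\tag{3}$$
Both $\psi(p)$ and $p\psi(p)$ are strictly decreasing. A *fixed point of horizon $t$* is a profile supported on the lags $\ell<t$, with values in $(0,\kappa)$ there, that satisfies (3) at all these lags.

**Theorem 2 (main theorem).**

(a) For every stationary prior and every $I\le\infty$, the profile $q_i^{(t)}$ is nondecreasing in $i$, $t$ and $W$. Hence $\tau_{W,i}^{(t)}$, $v_{W,i}^{(t)}$ and $\phi_0(q_i^{(t)})$ are nonincreasing in all three.

(b) Under the Markov model,
$$e_W^{(t+1)}<e_W^{(t)}\quad\text{for all }t,W,\qquad\qquad e_{W+1}^{(t)}<e_W^{(t)}\quad\text{for all }t>W .$$

(c) For $W=I=\infty$, the profile $q_\infty^{(t)}$ is the least fixed point of horizon $t$. Moreover,
$$\sup_t\big(e_W^{(t)}-e_\infty^{(t)}\big)\le e_\infty^{(W)}-e_\infty^{(\infty)}\to0\qquad(W\to\infty).$$

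The proof is in Appendix C. The main theorem of [1] is the monotonicity in $t$ in part (a), for $W=1$ and $I=\infty$.

Although Theorem 1 fixes $t$, these errors can be attained over an unbounded horizon.

**Corollary 1.** Let $W\le\infty$ and $\varepsilon>0$. There is an online receiver, using a number of stored rounds and of matrix–vector products per round bounded independently of $N$ and $t$, such that
$$\limsup_{N\to\infty}\ \sup_t\Big(\tfrac1N\mathbb E\|\hat{\mathbf x}^{(t)}-\mathbf x^{(t)}\|^2-e_W^{(t)}\Big)\le\varepsilon .$$

*Proof.* Choose $L$ with $e_W^{(L)}\le e_W^{(\infty)}+\varepsilon/2$. By Part 1 of Appendix C, some finite $I$ gives $\phi_0(q_I^{(t)})\le e_W^{(t)}+\varepsilon/2$ for all $t\le2L$. Start a new copy of Algorithm 1 every $L$ rounds, discard it after $2L$ rounds, and report the output of the oldest running copy. Its age is either $t$ or a number in $(L,2L]$. Stationarity and Theorem 1, applied to finitely many ages, give the claim. ∎

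### B. Compression Thresholds

We next measure the gain from reopening a single past round. Put
$$\bar\phi(p)=\phi_0(p,p,\dots),\qquad \delta_1=\sup_{p>0}p\,\bar\phi(p).$$

**Theorem 3.** For every stationary prior and every $\delta<\delta_1$, TSA-GA has an error floor: $\inf_{t,\sigma}e_1^{(t)}>0$. In contrast, the following hold for $W=2$.

(a) For every choice of parameters in the Markov model, $\lambda<\delta_1<1$, and there is $\delta_2\in(\lambda,\delta_1)$ such that
$$\lim_{\sigma\to0}\frac{e_2^{(\infty)}}{\sigma^2}=\frac{\lambda(1-\lambda)}{\delta-\lambda}\qquad\text{for all }\delta\in[\delta_2,1).\tag{4}$$

(b) For every $\varepsilon\in(0,1/2)$ there is a finite-valued, 2-dependent stationary prior with $\delta_1>1-\varepsilon$, such that $e_2^{(\infty)}\le2\sigma^2/\varepsilon$ for all $\delta\in[\varepsilon,1)$ and all small $\sigma$.

The proof is in Appendix D. Thus $e_1^{(\infty)}/e_2^{(\infty)}$ grows at least like $\sigma^{-2}$ on a nonempty interval of compression ratios. In (b) this interval contains $[\varepsilon,1-\varepsilon]$.

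### C. Bayes Optimality

Let $J_t(q)=2I(x^{(0)},\dots,x^{(1-t)};z_0,\dots,z_{t-1})$, in nats, and let $D$ be the binary relative entropy. Define
$$\Phi_t(q)=J_t(q)+\sum_{\ell<t}D(\delta\,\|\,\sigma^2q_\ell),\qquad q\in(0,\kappa)^t .$$
This function diverges at the boundary, and $\partial_\ell\Phi_t=\phi_\ell(q)-\psi(q_\ell)$. Hence minimizers exist and are fixed points. Let $e_{\rm B}^{(t)}$ be the least value of $\phi_0$ over the minimizers.

**Theorem 4.** Fix a stationary prior and $\delta\in(0,1)$.

(a) For all $\sigma$ outside a countable set,
$$\lim_{N\to\infty}\ \sup_{t\ge1}\big|m_N^{(t)}-e_{\rm B}^{(t)}\big|=0 .$$

(b) We have $e_{\rm B}^{(t)}\le e_\infty^{(t)}$, with equality if the fixed point of horizon $t$ is unique. Uniqueness holds for all $t$, $\delta$ and $\sigma$ if the prior has log-concave finite-dimensional laws.

(c) Under the Markov model with $\delta\in[\delta_2,1)$, we have $e_2^{(\infty)}/e_{\rm B}^{(\infty)}\to1$ as $\sigma\to0$.

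The proof is in Appendix E. When (a) applies and the fixed points are unique, the receiver of Corollary 1 with $W=\infty$ is asymptotically within $\varepsilon$ of the Bayes error in all rounds at once. By Theorem 2(b), TSA-GA is not Bayes optimal in any round $t\ge2$ of the Markov model.

## VI. Conclusion

Freezing past messages costs accuracy in every round after the first under the Markov model, and for some priors it costs almost all of the available compression. Reopening past rounds gives a monotone hierarchy of receivers, which reaches the time-uniform Bayes limit when the fixed points are unique.

We do not claim an efficient optimal receiver when the least fixed point fails to minimize $\Phi_t$, nor Theorems 1 and 4 for DCT matrices. As in the SE analysis of [1], the dependence of later gradients on earlier estimates is not modeled.

## Appendix A. Auxiliary Lemmas

We use two standard identities for Gaussian channels [14]–[16]. The derivative of twice the mutual information with respect to a precision is the corresponding minimum mean-squared error (I-MMSE). Also,
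$$\partial\phi_\ell/\partial q_k=-\mathbb E\big[\operatorname{Cov}(x^{(-\ell)},x^{(-k)}\mid z)^2\big]\qquad(q_k>0),\tag{5}$$
and likewise for vector signals. For $k\ne\ell$ we use (5) only when all moments are finite.

**Lemma 1.**

(i) If $q$ has finite support and $q_\ell>0$, then $\eta_\ell$ is continuous and grows at most linearly in $z$.

(ii) $\phi_\ell$ is nonincreasing, and $\phi_\ell\le V/(1+q_\ell V)$. If $\liminf q^n\ge q$ coordinatewise, then $\limsup\phi_\ell(q^n)\le\phi_\ell(q)$. In particular, $\phi_\ell$ is continuous along increasing sequences.

(iii) On $\{q_\ell>0\}$, the map $T_\ell$ is nondecreasing and $q_-\le T_\ell\le\delta\kappa$.

(iv) Under the Markov model, if $q_\ell>0$ and $|k-\ell|=1$, then $\phi_\ell$ is strictly decreasing and $T_\ell$ is strictly increasing in $q_k$.

*Proof.* (i) Let $\|v\|_q^2=\sum_kq_kv_k^2$, and let $x'$ be an independent draw from the prior. Two applications of Jensen's inequality give
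$$e^{\mathbb E[\|z-x\|_q^2\mid z]/2}\le\mathbb E\big[e^{\|z-x\|_q^2/2}\mid z\big]=\Big(\mathbb E_{x'}e^{-\|z-x'\|_q^2/2}\Big)^{-1}\le e^{\mathbb E_{x'}\|z-x'\|_q^2/2}.$$
This proves linear growth. Dominated convergence gives continuity of $\eta_\ell$, and also continuity of $\phi_\ell$ in finitely many positive precisions.

(ii) The first two claims follow from data processing and linear estimation. By martingale convergence, $\phi_\ell(q)$ is the infimum of the errors obtained from finitely many observations. These errors are continuous, which gives the last claims.

(iii) The monotonicity argument is that of [1], [3]. If $\phi_\ell=0$, then $g_\ell=0$. Otherwise (5) gives
$$\partial_\ell(1/\phi_\ell-q_\ell)=\mathbb E\big[\operatorname{Var}(x^{(-\ell)}\mid z)^2\big]/\phi_\ell^2-1\ge0 .$$
Monotonicity in the other coordinates and the bound $g_\ell\le V$ follow from (ii).

(iv) Suppose that (5) vanishes at a point with $q_k>0$. Let $\pi$ be the conditional law of the two adjacent samples given all observations except $z_\ell$ and $z_k$. Almost surely, the posterior covariance then vanishes for every $(z_\ell,z_k)$. This covariance is the mixed derivative of the log-Laplace transform of $\pi$ tilted by a product of Gaussian factors. The transform therefore factorizes, so $\pi$ is a product measure.

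Where both samples are nonzero, however, $\pi$ has a density proportional to
$$\alpha(x)\,e^{-(x'-(1-\beta)x)^2/(2\nu)}\,\alpha'(x').$$
Here $\alpha>0$ is a mixture of Gaussian densities, and $\alpha'>0$ is the likelihood of the finitely many later observations. Since $\beta<1$, this density does not factorize. ∎

**Lemma 2.** Under the Markov model there is a constant $C$ with $\phi_0(q)\ge\lambda/(q_0+C)$. Moreover, $q_0\phi_0(q)\to\lambda$ as $q_0\to\infty$, uniformly in the other coordinates, and $\lambda<\delta_1<1$.

*Proof.* Write $p=q_0$. Reveal all supports and all amplitudes except $r^{(0)}$. Then $r^{(0)}$ is Gaussian with a fixed positive variance, which gives the lower bound.

For the upper bound, use the estimator $z_0\mathbf 1\{|z_0|>p^{-2/5}\}$. Its error is $o(1/p)$ given $S^{(0)}=0$, and at most $1/p+O(p^{-6/5})$ given $S^{(0)}=1$. This proves the limit. Together with $p\bar\phi(p)\le pV/(1+pV)$, it gives $\delta_1<1$.

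To prove $\delta_1>\lambda$, reveal $(S^{(-1)},r^{(-1)})$, which makes the earlier observations irrelevant. Then $S^{(0)}$ is Bernoulli with a parameter $\rho\in\{p_{10},1-p_{01}\}$ of mean $\lambda$, and $r^{(0)}\sim\mathcal N(\mu,\nu)$ with $\mu=(1-\beta)r^{(-1)}$. The conditional error is
$$\frac{\rho}{p+1/\nu}+\int\frac{f_0f_1}{f_0+f_1}\Big(\frac{pz+\mu/\nu}{p+1/\nu}\Big)^2dz,$$
where $f_0=(1-\rho)\mathcal N(z;0,1/p)$ and $f_1=\rho\,\mathcal N(z;\mu,\nu+1/p)$.

For large $p$, $|\mu|\le1$ and $z\in[p^{-1/2},2p^{-1/2}]$, both $f_0$ and $f_1$ exceed a positive constant, and the square is at least $1/(4p)$. Hence, for some $c>0$,
$$p\bar\phi(p)\ge\lambda-O(1/p)+cp^{-1/2},$$
which exceeds $\lambda$ for large $p$. ∎

The next lemma combines I-MMSE with the entropy telescoping used for hidden Markov processes by Birch [17]. Let $m_N^{(t)}(u)$ be the Bayes error when every round also supplies $\tilde{\mathbf z}^{(j)}=\sqrt u\,\mathbf x^{(j)}+\tilde{\mathbf w}^{(j)}$, with independent standard Gaussian noise.

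**Lemma 3.** For each $u>0$ there is a sequence $E_t=o(t)$, independent of $N$ and $s$, such that
$$m_N^{(t)}(u)\le m_N^{(\infty)}+\frac{2E_t}{ut}.$$

*Proof.* Extend the system to all rounds $j\in\mathbb Z$. Put $Y_j=(\mathbf A^{(j)},\mathbf y^{(j)},\tilde{\mathbf z}^{(j)})$ and $k_j=I(\mathbf x^{(j)};Y_j\mid Y_1^{j-1})$. Given $\mathbf x^{(j)}$, the variable $Y_j$ is independent of the other rounds. So for $U=Y_{-n}^0$,
$$I(U;Y_j\mid Y_1^{j-1})=k_j-k_{j+n+1}.$$
Thus $k_j$ decreases to a limit $k_\infty$, and
$$\lim_nI(U;Y_1^t)=\sum_{j\le t}(k_j-k_\infty)\ge t(k_t-k_\infty).$$

The same computation applies to the single-coordinate observations $\zeta_j=(x^{(j)}+\sigma w^{(j)},\tilde z^{(j)})$. It shows that $E_t=\lim_nI(\zeta_{-n}^0;\zeta_1^t)$ is a partial sum of a sequence tending to zero, so $E_t=o(t)$.

The rows of $\mathbf A^{(j)}$ are orthonormal, so we may write $\mathbf y^{(j)}=\mathbf A^{(j)}(\mathbf x^{(j)}+\sigma\mathbf w^{(j)})$. Data processing then gives $I(U;Y_1^t)\le NE_t$. With $\mathcal G=(Y_1^{t-1},\mathbf A^{(t)},\mathbf y^{(t)})$, we obtain
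$$\frac{NE_t}t\ge I(U;\tilde{\mathbf z}^{(t)}\mid\mathcal G)=I(\mathbf x^{(t)};\tilde{\mathbf z}^{(t)}\mid\mathcal G)-I(\mathbf x^{(t)};\tilde{\mathbf z}^{(t)}\mid\mathcal G,U).$$
By I-MMSE and monotonicity of the error in the precision, the right side is at least $\frac{uN}2\big(m_N^{(t)}(u)-m_N^{(t+n+1)}\big)$. Let $n\to\infty$. ∎

For the last lemma, fix $t$ and let the parameters depend on the lag. Write $\mathbf x_\ell=\mathbf x^{(t-\ell)}$, and let $\mathbf P_\ell$ be independent Haar projections of ranks $s_\ell$, with $s_\ell/N\to\delta_\ell\in(0,1)$. For $\ell<t$ we observe
$$\mathbf P_\ell,\qquad \mathbf P_\ell(\sqrt{\kappa_\ell}\,\mathbf x_\ell+\mathbf w_\ell),\qquad \sqrt{u_\ell}\,\mathbf x_\ell+\tilde{\mathbf w}_\ell .$$
Let $F_N$ be $2/N$ times the mutual information between the signals and these observations. Let $\mathbf e_\ell=\mathbf x_\ell-\hat{\mathbf x}_\ell$ be the error of the posterior mean. By I-MMSE,
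$$c_\ell:=\tfrac1N\mathbb E\|\mathbf e_\ell\|^2=\partial F_N/\partial u_\ell,\qquad \tilde c_\ell:=\tfrac1N\mathbb E\|\mathbf P_\ell\mathbf e_\ell\|^2=\partial F_N/\partial\kappa_\ell .$$
In particular, $F_N$ is concave in each of these parameters.

**Lemma 4.** For $\kappa_\ell>0$ and $u_\ell\ge0$,
$$\lim_{N\to\infty}F_N=\min_{0<p_\ell<\kappa_\ell}\Big\{J_t(u+p)+\sum_\ell D(\delta_\ell\,\|\,p_\ell/\kappa_\ell)\Big\}.\tag{6}$$

*Proof.* Let $U,U'$ be square-integrable inputs to a standard Gaussian channel. Their mutual informations differ by at most $\max(\|U\|_{L^2},\|U'\|_{L^2})\|U-U'\|_{L^2}$. Indeed, along the segment $U_\theta$ joining them, the derivative is $\mathbb E(U'-U)^\top(U_\theta-\hat U_\theta)$ by [15]. Truncating the prior therefore changes both sides of (6) by a uniformly small amount, and we may assume that it is bounded.

In Steps 1 and 2, fix a lag and drop its subscript. Let its precision $\kappa'=\theta^2$ range over $[0,\kappa]$, and let the vector $u$ range over a bounded box. The other precisions are fixed and may be zero. Let $\bar{\mathbb E}$ denote expectation followed by integration over $(\kappa',u)$.

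Let $\mathbf C$ be the posterior covariance of $\mathbf x$. By (5), the derivative of $c$ in its own side precision is $-\mathbb E\|\mathbf C\|_F^2/N$. Hence
$$\int\mathbb E\|\mathbf C\|_F^2\,du=O(N)\quad\text{uniformly in }\kappa'.\tag{7}$$

*Step 1: concentration.* With $\boldsymbol\Delta_k=\mathbf x_k-\mathbf x_k'$, put
$$\mathcal F=\log\mathbb E_{\mathbf x'}\exp\Big(-\sum_k\Big[\tfrac{\kappa_k}2\|\mathbf P_k\boldsymbol\Delta_k\|^2+\sqrt{\kappa_k}\,\mathbf w_k^\top\mathbf P_k\boldsymbol\Delta_k+\tfrac{u_k}2\|\boldsymbol\Delta_k\|^2+\sqrt{u_k}\,\tilde{\mathbf w}_k^\top\boldsymbol\Delta_k\Big]\Big).$$
Then $\operatorname{Var}\mathcal F=O(N)$, by tensorization and the following bounds.

- The squared gradient in the noises has mean $O(N)$, and the Gaussian Poincaré inequality applies.
- The squared gradient in each Haar rotation has mean $O(N^2)$, and the Poincaré constant of $SO(N)$ is $O(1/N)$.
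- The squared gradient in the signals has mean $O(N)$, and the Hessian in the signals is bounded below by a constant. Resampling coordinate series $n$ thus lowers $\mathcal F$ by at most $O(\|\nabla_n\mathcal F\|+1)$, and the Efron–Stein inequality applies.

For a constant $C$, the function $\mathcal F+CN\theta^2$ is convex in $\theta\in\mathbb R$. Comparing its derivative with difference quotients of step $N^{-1/4}$ gives
$$\int\mathbb E\big|\partial_\theta\mathcal F-\mathbb E\partial_\theta\mathcal F\big|\,d\theta=O(N^{3/4}).$$
With $\mathbf v=-\mathbf P\mathbf e$, direct differentiation gives $\nabla_{\mathbf w}\mathbf v=\theta\mathbf{PCP}$ and
$$\partial_\theta\mathcal F+\theta\|\mathbf P\mathbf e\|^2=\mathbf w^\top\mathbf v-\operatorname{div}_{\mathbf w}\mathbf v .$$
By Gaussian integration by parts, the right side has mean zero and second moment at most $\mathbb E\|\mathbf v\|^2+\theta^2\mathbb E\|\mathbf C\|_F^2$. Using (7) and $d\kappa'=2\theta\,d\theta$, we conclude that
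$$\bar{\mathbb E}\,\big|\|\mathbf P\mathbf e\|^2/N-\tilde c\big|\to0.\tag{8}$$

*Step 2: integration by parts on the orthogonal group.* Let $\mathbf x^1,\mathbf x^2,\mathbf x^3$ be independent posterior samples. Put $\mathbf d=\mathbf x^1-\mathbf x^2$ and $\mathbf r^a=\mathbf w+\theta(\mathbf x-\mathbf x^a)$. The posterior weight of $\mathbf x^a$ depends on $\mathbf P$ through $\exp(-\|\mathbf P\mathbf r^a\|^2/2)$.

By Haar invariance, the derivative of a smooth function of $\mathbf P$ along a rotation has mean zero. Apply this to the posterior average of $(\mathbf{Pd})_md_n$ and the rotation in the $(m,n)$ plane, and sum over $m,n$. This gives the Schwinger–Dyson identity
$$\mathbb E\big[N\|\mathbf{Pd}\|^2-s\|\mathbf d\|^2+K_1+K_2-2K_3\big]=0,\qquad K_a=(\mathbf r^{a\top}\mathbf{Pd})(\mathbf r^{a\top}\mathbf P^\perp\mathbf d).\tag{9}$$
The first two terms come from the explicit factor $\mathbf P$. The term $K_a$ is the derivative of the log-weight along the generator $\mathbf{Pdd}^\top-\mathbf{dd}^\top\mathbf P$, and $-2K_3$ comes from the normalization.

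Write $\mathbf e^a=\mathbf x^a-\hat{\mathbf x}$ and $\mathbf r^a=\bar{\mathbf r}-\theta\mathbf e^a$, and let $\mathbf Q\in\{\mathbf P,\mathbf P^\perp\}$. Given the signals, noises and matrices, the $\mathbf e^a$ are independent and centered with covariance $\mathbf C$. By (7), for $a\ne b$,
$$\bar{\mathbb E}(\bar{\mathbf r}^\top\mathbf Q\mathbf e^a)^2=O(N^{3/2}),\qquad \bar{\mathbb E}(\mathbf e^{a\top}\mathbf Q\mathbf e^b)^2=O(N).$$
So, up to $o(N)$ in $L^2$, the quantity $\mathbf r^{a\top}\mathbf{Qd}$ equals $-\theta\|\mathbf{Qe}^1\|^2$, $\theta\|\mathbf{Qe}^2\|^2$ and $0$ for $a=1,2,3$ respectively.

The pair $(\mathbf P,\mathbf e^a)$ has the law of $(\mathbf P,\mathbf e)$. Hence (8) and (9) give
$$\tilde c-\delta c+\kappa'\tilde c\,(c-\tilde c)\to0\quad\text{in }L^1(d\kappa'du).$$
Let
$$h(r)=\tfrac12\Big(1+r-\sqrt{(1+r)^2-4\delta r}\Big)$$
be the smaller root of $h^2-(1+r)h+\delta r$. It is concave and increasing, with $h(0)=0$, $h'(0)=\delta$ and $h<\delta$. The other root exceeds $r+1-\delta$, while $\kappa'\tilde c\le\kappa'c$. Therefore
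$$\tilde c-H(c)\to0\quad\text{in }L^1(d\kappa'du),\qquad H(c):=h(\kappa'c)/\kappa'.\tag{10}$$

*Step 3: interpolation.* Put $G(c)=\int_0^\kappa H(c)\,d\kappa'$. Then $G'(c)=h(\kappa c)/c$ is the inverse function of $\psi$. It follows that
$$\sup_{c\ge0}\{G(c)-pc\}=D(\delta\|p/\kappa)\qquad(0<p\le\delta\kappa),$$
because both sides vanish at $\delta\kappa$ and have derivative $-\psi$.

Start from the side precisions $u+\epsilon$, with $\epsilon$ uniform on $[\varepsilon,2\varepsilon]^t$, and treat the lags one after another. For lag $\ell$, lower $\kappa'$ from $\kappa_\ell$ to 0 while raising $u_\ell$ at speed $H'(\bar c)$. Here $\bar c$ is either a constant or the current value of $c_\ell$. Let $p_\ell\in(0,\delta_\ell\kappa_\ell]$ be the total rise.

In both cases the speed is a smooth nondecreasing function of $u_\ell$. The flow is thus injective with Jacobian at least one, and the density of the side precisions stays below $\varepsilon^{-t}$. By (10), during this stage $F_N$ decreases by
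$$\int_0^{\kappa_\ell}\big[H(c_\ell)-c_\ell H'(\bar c)\big]\,d\kappa',$$
up to an error whose mean absolute value tends to zero. After the last stage, $F_N=J_t(u+\epsilon+p)$.

For the upper bound, let $p^*$ minimize (6), and take $\bar c=\psi(p_\ell^*)=\phi_\ell(u+p^*)\ge0$. Then $p_\ell=p_\ell^*$, and concavity bounds the integral above by $G(\bar c)-p_\ell\bar c=D(\delta_\ell\|p_\ell/\kappa_\ell)$.

For the lower bound, take $\bar c=c_\ell$. Concavity bounds the integral below by $G(c')-p_\ell c'$ for every $c'\ge0$, hence by $D(\delta_\ell\|p_\ell/\kappa_\ell)$.

Let $N\to\infty$ and then $\varepsilon\to0$, using that $F_N$ and $J_t$ are uniformly Lipschitz in $u$. ∎

## Appendix B. Proof of Theorem 1

We use Haar conditioning as in [18], [19], in the sequential form of [20]. Let $\mathbf A^{(j)}$ consist of the first $s$ rows of $\mathbf O_j$. Put $\mathbf h^{(j)}=\mathbf z^{(j)}-\mathbf x^{(j)}$ and $\mathbf d=\mathbf x^{(j)}-\boldsymbol\mu^{(j)}$. A linear step reads
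$$\mathbf h^{(j)}\leftarrow\mathbf O_j^\top\mathbf m,\qquad \mathbf m=\boldsymbol\Lambda\mathbf O_j\mathbf d+\tfrac Ns(\mathbf n^{(j)},\mathbf 0).$$
The diagonal matrix $\boldsymbol\Lambda$ has $s$ entries equal to $N/s-1$ and the rest equal to $-1$. Thus $\operatorname{tr}\boldsymbol\Lambda=0$ and $\operatorname{tr}\boldsymbol\Lambda^2/N\to1/\delta-1$.

Reveal each $\mathbf O_j$ through orthonormal pairs $(\mathbf a_k,\mathbf b_k)$ with $\mathbf b_k=\mathbf O_j\mathbf a_k$. To compute $\mathbf O_j\mathbf d$, append a unit vector $\mathbf a$, orthogonal to the earlier $\mathbf a_k$, so that $\mathbf d$ lies in their joint span. Given the history, $\mathbf b=\mathbf O_j\mathbf a$ is uniform on the unit sphere orthogonal to the earlier $\mathbf b_k$. We realize it as the normalized projection of a fresh standard Gaussian vector $\boldsymbol\xi$, so that $\|\sqrt N\mathbf b-\boldsymbol\xi\|=O_P(1)$. Call this a forward pair.

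A product with $\mathbf O_j^\top$ similarly creates a backward pair, with $\|\sqrt N\mathbf a-\boldsymbol\zeta\|=O_P(1)$. All the vectors $\boldsymbol\xi,\boldsymbol\zeta$ are independent of each other and of the signals and noises.

Write $\simeq$ for equality up to a vector of norm $o_P(\sqrt N)$. We show by induction over the steps that, with $q$ the current profile,
$$\mathbf h^{(j)}\simeq\sum_kc_{jk}\boldsymbol\zeta_{jk},\qquad \sum_kc_{jk}^2\to1/q_{t-j}\ \text{ in probability},\tag{11}$$
for some possibly random coefficients $c_{jk}$.

Assume (11). From any subsequence, extract one along which (11) and the laws of large numbers hold almost surely. For a fixed outcome, extract a further subsequence along which the coefficients converge. The empirical law of the rows of $(\mathbf x,\boldsymbol\zeta,\mathbf h)$ then converges in Wasserstein-2 distance to the law of $(X,Z,H)$. The variables $H_j=\sum_kc_{jk}Z_{jk}$ are independent $\mathcal N(0,1/q_{t-j})$ variables, independent of $X$.

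By Lemma 1(i), this convergence passes through the denoisers. For $\ell=t-j$, the limit variable of $\mathbf d$ is
$$D=\frac{X_j-\eta_\ell+q_\ell\phi_\ell H_j}{1-q_\ell\phi_\ell}.$$
The orthogonality principle gives $\mathbb E[(\eta_\ell-X_j)H_j]=\phi_\ell$. Hence $\mathbb ED^2=g_\ell$ and $\mathbb E[DH_j]=0$. Since $\mathbb E[Z_{jk}\mid X,H]$ is a multiple of $H_j$, also $\mathbb E[DZ_{jk}]=0$. These values do not depend on the subsequence, so in probability
$$\|\mathbf d\|^2/N\to g_\ell,\qquad \mathbf d^\top\boldsymbol\zeta_{jk}/N\to0 .$$
In the first step of a new round, the same holds with $V$ in place of $g_\ell$.

The backward pairs thus contribute negligibly to $\mathbf O_j\mathbf d$, and $\mathbf O_j\mathbf d\simeq\sum_k\alpha_k\boldsymbol\xi_{jk}$ with $\sum_k\alpha_k^2\to g_\ell$. The two trace identities now give
$$\mathbf m^\top\boldsymbol\xi_{jk}/N\to0,\qquad \|\mathbf m\|^2/N\to f(g_\ell).$$
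So the forward pairs contribute negligibly to $\mathbf O_j^\top\mathbf m$, and (11) holds for the updated profile.

The same subsequence argument shows that the output error converges to $\phi_0$ in probability. By linear growth, this error is bounded by a constant times $1+\sum_j(\|\mathbf x^{(j)}\|^2+\|\mathbf n^{(j)}\|^2)/N$. That quantity is uniformly integrable, so the convergence holds in $L^1$. ∎

## Appendix C. Proof of Theorem 2

*Part 1: monotonicity.* Call a profile admissible in round $t$ if its support is $\{\ell<t\}$ and $q_\ell\le T_\ell(q)$ on that support. Updating any set of these lags gives a profile $q'\ge q$. It is again admissible, since $q_\ell'\le T_\ell(q)\le T_\ell(q')$.

Prepending $q_-$ preserves admissibility, because $T_0\ge q_-$ and stationarity gives $T_{\ell+1}(q_-,q)\ge T_\ell(q)$. Increasing limits preserve it as well. All profiles in (2) are therefore admissible and nondecreasing in $i$. They are bounded by $\delta\kappa$, and their limits satisfy (3) at the updated lags.

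Suppose that $q\le q'$ and that $q'$ is admissible. If every lag updated in $q$ is also updated in $q'$, the order is preserved. Induction over the steps gives monotonicity in $W$ and in $I$. Comparing round $t$ with round $t+1$, starting from $q_I^{(0)}=0\le q_I^{(1)}$, gives monotonicity in $t$. This proves (a).

The final profile of each round converges, as $I\to\infty$, to the one for $I=\infty$. Indeed, if this holds in round $t-1$, then each fixed iterate of round $t$ converges by Lemma 1(ii). The final profile lies between that iterate and the profile for $I=\infty$.

*Part 2: strictness.* Write $q^{(t)}=q_\infty^{(t)}$. Lemma 1(iv) has the following consequence.

(P) If $q\le q'$ both satisfy (3) at all lags below $k$, and $q_k<q_k'$, then $q_\ell<q_\ell'$ for all $\ell\le k$.

We claim that $q_\ell^{(t+1)}>q_\ell^{(t)}$ for all $\ell\le t$. This is clear for $\ell=t$. For $W\le\ell<t$ it follows by induction on $t$, since
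$$q_\ell^{(t+1)}=q_{\ell-1}^{(t)}>q_{\ell-1}^{(t-1)}=q_\ell^{(t)}.$$
The remaining lags follow from (P) with $k=\min(W,t)$. As $e_W^{(t)}=\psi(q_0^{(t)})$, the error is strictly decreasing in $t$.

Now let $t>W$. Put $q=q^{(t)}$ and $\tilde q=(0,q^{(t-1)})$, both for window $W$. Then $q\ge\tilde q$, $q_0>\tilde q_0$, and $T_\ell(\tilde q)=\tilde q_\ell$ for $1\le\ell\le W$. Applying Lemma 1(iv) successively for $\ell=1,\dots,W$ gives $T_\ell(q)>\tilde q_\ell$, where we use $q_\ell=T_\ell(q)$ for $\ell<W$.

Lag $W$ is frozen, so $q_W=\tilde q_W<T_W(q)$. The profile $q'\ge q$ for window $W+1$ therefore satisfies $q_W'=T_W(q')>q_W$. Property (P) gives $q_0'>q_0$, which proves (b).

*Part 3: the full window.* Let $p$ be a fixed point of horizon $t$. For $j\le t$, let $p^{[j]}$ be $p$ with its first $t-j$ entries deleted. Stationarity and Lemma 1(iii) give $q_-\le T_\ell(p^{[j]})\le p_\ell^{[j]}$ for $\ell<j$. By induction, $q_i^{(j)}\le p^{[j]}$ for all $i$ and $j$. Hence $q_\infty^{(t)}$ is the least fixed point when $W=\infty$.

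Finally, $e_W^{(t)}=e_\infty^{(t)}$ for $t\le W$. For $t>W$ we have $e_W^{(t)}\le e_\infty^{(W)}$ and $e_\infty^{(t)}\ge e_\infty^{(\infty)}$. This proves (c). ∎

## Appendix D. Proof of Theorem 3

*The error floor.* Choose $p$ with $p\bar\phi(p)>\delta$. Then $(1/\delta-1)\,g_0(p,p,\dots)>1/p$, so $q_-\le T_0(p,p,\dots)<p$ for every $\sigma$. For $W=1$, all profiles therefore stay below $(p,p,\dots)$. Thus $e_1^{(t)}\ge\bar\phi(p)>0$.

*The steady state for $W=2$.* For $1\le\ell<t$ we have $q_\ell^{(t)}=q_1^{(t-\ell+1)}$, and also $q_1^{(t)}\ge q_0^{(t-1)}$. So $q^{(t)}$ increases to a profile $q=(a,b,b,\dots)$ with $q_-\le a\le b\le\delta\kappa$. By Lemma 1(ii) and (3), $e_2^{(\infty)}=\phi_0(q)$ and
$$a\,\phi_0(q)=\frac{\delta-\sigma^2a}{1-\sigma^2a},\qquad b\,\phi_1(q)=\frac{\delta-\sigma^2b}{1-\sigma^2b}.\tag{12}$$
Since $f$ decreases with $\delta$ and with $\kappa$, the value $a$ is nondecreasing in both.

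*Proof of (a).* We claim that for some $\delta=\delta_2\in(\lambda,\delta_1)$, we have $a\to\infty$ as $\sigma\to0$. Otherwise there are $\delta_n\uparrow\delta_1$ and $\sigma_n\to0$ with $\sigma_n^2a_n\to0$. Then (12) gives $a_n\phi_0\to\delta_1>\lambda$, so $a_n$ is bounded by Lemma 2. Along a subsequence, $a_n\to a\in(0,\infty)$ and $b_n\to b\in[a,\infty]$.

If $b>a$, choose a finite $b'\in(a,b)$. Lemma 1(ii) and (iv) give
$$\delta_1\le a\,\phi_0(a,b',b',\dots)<a\bar\phi(a)\le\delta_1 .$$
If $b=a$, the second equation in (12) gives instead
$$\delta_1\le a\,\phi_1(a,a,\dots)<a\,\phi_1(0,a,a,\dots)=a\bar\phi(a)\le\delta_1 .$$
Both cases are impossible, which proves the claim.

By monotonicity, $a\to\infty$ for every $\delta\ge\delta_2$. Lemma 2 gives $a\phi_0\to\lambda$, and (12) then gives $\sigma^2a\to(\delta-\lambda)/(1-\lambda)$. Dividing these two limits yields (4).

*Proof of (b).* Let $U_t$ be uniform on $\{\pm1,\dots,\pm n\}$ and $k_t$ be uniform on $\{1,\dots,K\}$, all independent. For an integer $B\ge8n$, define
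$$x^{(t)}=B^{-k_t}U_t+U_{t-1}+B^{k_t}U_{t-2}.$$
Each symbol appears first at a small random scale, then at scale one, and finally at a large random scale. We choose $n$, then $K$, then $B$.

Let $M_n(p)$ be the error in estimating $U_0$ from one observation of precision $p$. As $n\to\infty$, the bounded variable $U_0/n$ converges in law to a uniform variable, and its estimation errors converge as well. For a uniform variable, precision times error tends to one at high precision [21]. So we can fix $n$ and $p$ with $pM_n(p)>1-\varepsilon$.

Revealing all scales and all symbols except $U_{-1}$ gives $\bar\phi(p)\ge M_n(p(1+B^{-2}))$. Hence $\delta_1>1-\varepsilon$ for large $B$, whatever the value of $K$.

For the upper bound, write a sample as $x=\sum_jD_jB^j$ with integer digits $|D_j|\le n$. This expansion is unique. Let $x_{>j}$ and $x_{<j}$ be the corresponding partial sums. For a precision $p$, define the integer $j(p)$ by $B^{j-1/2}\le p^{-1/2}<B^{j+1/2}$. We claim that, uniformly over profiles,
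$$q_\ell\phi_\ell(q)\le2H(D_j\mid\mathcal G)+o(1)\qquad(B\to\infty).\tag{13}$$
Here $j=j(q_\ell)$, the digit is that of $x=x^{(-\ell)}$, $H$ is entropy, and $\mathcal G$ consists of all observations except $z_\ell$.

To see this, first suppose that $x_{>j}$ is known. By I-MMSE, $q_\ell$ times the error is then at most
$$2I(x;z_\ell\mid\mathcal G,x_{>j})\le2H(D_j\mid\mathcal G)+q_\ell\,\mathbb Ex_{<j}^2\le2H(D_j\mid\mathcal G)+4n^2/B .$$
In this estimator, replace $x_{>j}$ by the multiple of $B^{j+1}$ nearest to $z_\ell$. If that multiple is not a possible value of $x_{>j}$, output the multiple itself.

The rounding is wrong only if $|z_\ell-x|\ge B^{j+1}/4$, which requires $|w_\ell|\ge\sqrt B/4$. In that case the estimate is within $4|z_\ell-x|$ of $x$. The additional cost is at most $16\,\mathbb E[w_\ell^2;|w_\ell|\ge\sqrt B/4]$, which proves (13).

For $j\ne0$, the digit $D_j$ is nonzero with probability at most $1/K$. Choose $K$ so that $2H(D_j)<\varepsilon/4$ for all such $j$.

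If $j(a)=0$, rounding $z_0$ to a multiple of $B$ recovers $U_{-2}$ with probability $1-o(1)$. This symbol is the digit $D_0$ of $x^{(-1)}$. By (13) and Fano's inequality, we can therefore fix $B$ so that the remainder in (13) is below $\varepsilon/4$ and
$$j(a)\ne0\ \Rightarrow\ a\phi_0<\varepsilon/2,\qquad\qquad j(a)=0\ \Rightarrow\ b\phi_1<\varepsilon/2 .$$

Let $\delta\ge\varepsilon$. In the second case, (12) forces $b>\varepsilon/(2\sigma^2)$. As $\sigma\to0$, the observation $z_1$ then determines $x^{(-1)}$, and hence $U_{-1}$, with probability tending to one. This symbol is the digit $D_0$ of $x^{(0)}$, so (13) again gives $a\phi_0<\varepsilon/2$ for small $\sigma$.

In either case, (12) yields $a>\varepsilon/(2\sigma^2)$. Therefore $e_2^{(\infty)}\le1/a<2\sigma^2/\varepsilon$. ∎

## Appendix E. Proof of Theorem 4

*Part 1: comparison of minimizers.* This is the lattice argument of Topkis [22]. Let $\kappa<\kappa'$, and indicate the noise level by a subscript on $\psi$. By compactness, all sufficiently small $u\ge0$ satisfy
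$$\psi_{\kappa'}(p)>\psi_\kappa(p-u)\qquad\text{for }q_-(\kappa')\le p\le\delta\kappa+u .$$
This condition does not involve $t$.

Let $\Phi$ be the objective in (6) with common parameters $(\delta,\kappa,u)$, viewed as a function of $q=u+p$. Let $\Phi'$ be the objective for $(\delta,\kappa',0)$, and let $q,q'$ be minimizers of $\Phi,\Phi'$. The first-order conditions give $q_\ell\le\delta\kappa+u$ and $q_\ell'\ge q_-(\kappa')$.

The function $J_t$ is submodular, because its partial derivatives $\phi_\ell$ are nonincreasing. Hence
$$0\le\Phi(q\wedge q')-\Phi(q)+\Phi'(q\vee q')-\Phi'(q')\le-\sum_{\ell:\,q_\ell>q_\ell'}\int_{q_\ell'}^{q_\ell}\big[\psi_{\kappa'}(p)-\psi_\kappa(p-u)\big]dp .$$
It follows that $q\le q'$.

Taking $u=0$ shows that $e_{\rm B}^{(t)}$ and $e_{\rm B}^{(\infty)}$ are nonincreasing in $\kappa$. It also shows that the intervals spanned by a given coordinate of the minimizers have disjoint interiors for different $\kappa$. So, outside a countable set of $\kappa$, every $\Phi_t$ has a unique minimizer and $e_{\rm B}^{(\infty)}$ is continuous. Fix such a $\kappa$ in Parts 2 and 3.

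*Part 2: a fixed horizon.* Lemma 4, concavity of $F_N$ and the envelope theorem have the following consequences, where extrema are taken over the minimizers in (6).

- Every limit point of $c_0$ is at least $\min\phi_0(u+p)$.
- If $u_0>0$, every such limit point is at most $\max\phi_0(u+p)$.
- Every limit point of $\tilde c_0$ lies between the extreme values of $\partial_{\kappa_0}D(\delta_0\|p_0/\kappa_0)$.

The first gives $\liminf m_N^{(t)}\ge e_{\rm B}^{(t)}$. For the reverse bound we add measurements one at a time, in the spirit of [23].

Let $\tilde{\mathbf z}=\varepsilon\mathbf x^{(t)}+\tilde{\mathbf w}$. Let $\mathcal G_k$ consist of the earlier rounds and the first $k$ rows of $\mathbf A^{(t)}$ with their measurements. Denote the next row and measurement by $(\mathbf a,y)$. Since $I(\tilde{\mathbf z};\mathbf x^{(t)})\le\varepsilon^2VN/2$, for large $N$ the chain rule gives a $k\in[s-\varepsilon N,s)$ with
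$$I(\tilde{\mathbf z};y\mid\mathcal G_k,\mathbf a)\le\varepsilon V .$$

Let $\mathbf P$ project onto the first $k$ rows, and put $\boldsymbol\Delta=\mathbb E[\mathbf x^{(t)}\mid\mathcal G_k,\tilde{\mathbf z}]-\mathbb E[\mathbf x^{(t)}\mid\mathcal G_k]$. Given $\mathcal G_k$, the row $\mathbf a$ is uniform on the unit sphere of $\ker\mathbf P$ and independent of $(\mathbf x^{(t)},\tilde{\mathbf z})$. Thus $\mathbf a^\top\boldsymbol\Delta$ is the change in the conditional mean of $y$ caused by $\tilde{\mathbf z}$. Truncation at a level $L$ and Pinsker's inequality give
$$\frac{\mathbb E\|\mathbf P^\perp\boldsymbol\Delta\|^2}{N-k}=\mathbb E(\mathbf a^\top\boldsymbol\Delta)^2\le4L^2\varepsilon V+2\,\mathbb E[y^2;|y|>L].$$
The variable $(\mathbf a^\top\mathbf x^{(t)})^2$ has the law of the product of the independent, uniformly integrable variables $\|\mathbf x^{(t)}\|^2/N$ and $Na_1^2$. Hence $y^2$ is uniformly integrable, and the left side tends to zero with $\varepsilon$, uniformly in large $N$.

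In the model with $s_0=k$, view $c_0$ and $\tilde c_0$ as functions of $u_0$. Orthogonality gives
$$m_N^{(t)}\le c_0(0)=c_0(\varepsilon^2)+\big[\tilde c_0(0)-\tilde c_0(\varepsilon^2)\big]+\tfrac1N\mathbb E\|\mathbf P^\perp\boldsymbol\Delta\|^2 .$$
Take a subsequence that attains $\limsup m_N^{(t)}$ and along which $k/N$ converges, and then let $\varepsilon\to0$. All the minimizers involved converge to the unique minimizer of $\Phi_t$. By the three consequences above, the first term tends to $e_{\rm B}^{(t)}$ and the bracket tends to zero. Hence $m_N^{(t)}\to e_{\rm B}^{(t)}$, and this limit is nonincreasing in $t$.

*Part 3: uniformity.* Let $\kappa'>\kappa$, and choose $u>0$ as in Part 1. Lemma 3, the first consequence in Part 2, and Part 1 give, for every $t$,
$$\liminf_Nm_N^{(\infty)}\ge\liminf_Nm_N^{(t)}(u)-\frac{2E_t}{ut}\ge e_{\rm B}^{(t)}(\kappa')-\frac{2E_t}{ut}.$$
Let $t\to\infty$ and then $\kappa'\downarrow\kappa$. We obtain $\liminf_Nm_N^{(\infty)}\ge e_{\rm B}^{(\infty)}$. Convergence at each $t\le L$ and monotonicity beyond $L$ now give
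$$\limsup_N\ \sup_t\big|m_N^{(t)}-e_{\rm B}^{(t)}\big|\le e_{\rm B}^{(L)}-e_{\rm B}^{(\infty)} .$$
Letting $L\to\infty$ proves (a).

*Part 4: optimality.* Minimizers are fixed points, so Theorem 2(c) gives the first sentence of (b).

Suppose that the prior is log-concave, and put $\mathbf Q=\operatorname{diag}(q_0,\dots,q_{t-1})$. By the Brascamp–Lieb inequality [24], the posterior covariance $\mathbf C$ at the profile $\alpha q$ satisfies $\mathbf C\preceq(\alpha\mathbf Q)^{-1}$. Hence $\alpha\mathbf{CQC}\preceq\mathbf C$, and (5) gives
$$\frac d{d\alpha}\big[\alpha\phi_\ell(\alpha q)\big]=\mathbb E(\mathbf C-\alpha\mathbf{CQC})_{\ell\ell}\ge0 .$$
Let $q$ be the least fixed point, and suppose that $q'$ is a different one. Let $\ell$ attain $\alpha=\max_kq_k'/q_k>1$. Then
$$q_\ell'\psi(q_\ell')=q_\ell'\phi_\ell(q')\ge q_\ell\,\alpha\phi_\ell(\alpha q)\ge q_\ell\phi_\ell(q)=q_\ell\psi(q_\ell).$$
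This contradicts the strict decrease of $p\psi(p)$, and proves (b).

For (c), note that $0<e_{\rm B}^{(\infty)}\le e_2^{(\infty)}\to0$, by Lemma 2, part (b) and (4). Choose $t=t(\sigma)$ with $e_{\rm B}^{(t)}\le(1+\sigma)e_{\rm B}^{(\infty)}$. At the corresponding minimizer, Lemma 2 forces $q_0\to\infty$ and then $q_0\phi_0\to\lambda$. By (3), $e_{\rm B}^{(t)}/\sigma^2$ has the limit in (4). ∎

## References

[1] D. Fan, X. Yuan, and Y.-J. A. Zhang, "Temporal-structure-assisted gradient aggregation for over-the-air federated edge learning," arXiv:2103.02270.

[2] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

[3] J. Ma, X. Yuan, and L. Ping, "On the performance of turbo signal recovery with partial DFT sensing matrices," arXiv:1503.05314.

[4] A. Ma, Y. Zhou, C. Rush, D. Baron, and D. Needell, "An approximate message passing framework for side information," arXiv:1807.04839.

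[5] A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborová, "Streaming Bayesian inference: Theoretical limits and mini-batch approximate message-passing," arXiv:1706.00705.

[6] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," arXiv:1205.4080.

[7] W. Zhu, M. Tao, X. Yuan, F. Xu, and Y. Guan, "Cooperative multi-cell massive access with temporally correlated activity," arXiv:2304.09727.

[8] S. Haghighatshoar, "Multi terminal probabilistic compressed sensing," arXiv:1401.2569.

[9] P. Rebeschini and R. van Handel, "Phase transitions in nonlinear filtering," arXiv:1401.6450.

[10] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, 2013.

[11] J. Barbier, N. Macris, A. Maillard, and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963.

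[12] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624.

[13] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

[14] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[15] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2006.

[16] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[17] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, 1962.

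[18] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, 2019.

[19] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, 2020.

[20] Y. M. Lu, "Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," *IEEE Trans. Inf. Theory*, 2021.

[21] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, 2011.

[22] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[23] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[24] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.
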